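\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amssymb,amsthm,amsmath}
\usepackage[colorlinks,allcolors=blue]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bG}{\mathbf{G}}

\title{Count and Rotate: A Short Proof that the Ternary Transformation\\ of IDFace is Almost Isometric on Random Pairs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Matching encrypted face templates becomes much cheaper when the templates are ternary vectors. The $\mathsf{IDFace}$ system of Kim et al.\ obtains such vectors by keeping only the signs of the $\alpha$ components of largest magnitude of a unit vector in $\mathbb{R}^d$. Its main theorem concerns a uniformly random pair of unit vectors at a fixed angle: with probability tending to $1$ as $d\to\infty$, the transformation changes their cosine similarity by at most an explicit quantity plus $o(1)$. The original argument uses six lemmas, the asymptotic normality of order statistics, and an assumption checked by simulation. In this study, we give a short and unconditional proof based on two elementary techniques. The first counts exactly how many components change when the top-$\alpha$ rule is replaced with a fixed threshold. The second rotates a Gaussian vector along a great circle until it makes exactly the prescribed angle. For each fixed angle in $(0,\pi)$, our error term is uniform over $1\le\alpha\le d$. When $\alpha/d$ is bounded below, we also show that the mean error is $O(d^{-1/2})$, uniformly in the angle.
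\end{abstract}

\section{Introduction}

Face recognition systems represent a face by a unit vector, called a template, and compare two faces by an inner product. Since a template reveals much about its owner, it should be stored in encrypted form. Homomorphic encryption allows matching on encrypted templates, but the multiplications inside an inner product are costly in a large database.

Kim, Paik, Hwang, Kim, Shin and Seo~\cite{idface} avoid these multiplications in their system $\mathsf{IDFace}$. They apply a transformation $T_\alpha$ that turns a template into a vector in $\{-1,0,1\}^d$ with exactly $\alpha$ nonzero components, after which additions suffice. The theoretical basis of this design is their Proposition~1, stated in full in \cite[Appendix~B]{idface}. It bounds the change that $T_\alpha$ causes in the cosine similarity of a random pair of unit vectors at angle $\theta$.

If the components of the transformed pair were independent, this would follow from the law of large numbers. There are two sources of dependence. Whether a component survives $T_\alpha$ depends on all the others, and the inputs themselves are constrained to have unit length and angle exactly $\theta$.

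\subsection{Contribution}

We give a self-contained proof of the full proposition that removes each source of dependence in a few lines.

Our first idea is to \emph{count}. Selecting the $\alpha$ largest components and selecting the components above a fixed threshold produce nested sets. Hence the number of disagreements is the difference of their sizes, which for a Gaussian vector is the deviation of a binomial variable from its mean. The distribution of order statistics is never needed.

Our second idea is to \emph{rotate}. Two correlated Gaussian vectors make an angle close to $\theta$, and we turn one of them within their common plane to make it exact. Along this motion each component is a sinusoid, which crosses each threshold at most twice per turn. A small rotation therefore changes few components on average.

These two steps and the law of large numbers settle the case where $\alpha$ is proportional to $d$, which is the case treated by the proof in~\cite{idface}. Since the statement there places no restriction on $\alpha$, we add one short lemma for $\alpha=o(d)$. The same method gives an explicit error bound (Section~\ref{sec:rate}), which is not needed for the main proof.

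\subsection{Related Works}

We briefly review earlier analyses of $T_\alpha$ and the origins of our tools. The only previous argument for the proposition that we know of is the original one~\cite[Appendix~B]{idface}. It approximates the $\alpha$th largest magnitude by a constant using Mosteller's limit theorem~\cite{mosteller}, carries the error through conditional probabilities, and then treats four dependent counts by normal approximation. It also assumes an estimate for the expected cosine of two correlated Gaussian vectors, which is checked experimentally. Its conclusion concerns the Gaussian pair, and the passage to an exact angle is left implicit. We keep from that work the Gaussian model and the choice of threshold, but use none of its lemmas.

The map $T_\alpha$ appeared earlier as a decoder in IronMask~\cite{ironmask}. Connor, Dearle and Claydon~\cite{evp} proposed the same map for similarity search, supported by experiments and an outline geometric explanation. Ferdowsi et al.~\cite{stc} analyzed ternary codes of random projections in a bivariate Gaussian model. Zuk, Ein-Dor and Domany~\cite{zuk} studied the overlap of true and noisy top-$K$ lists by a saddle-point approximation.

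Both of our techniques adapt classical ideas. The counting step is H\'ajek's coupling of a fixed-size sample with a Bernoulli sample~\cite{hajek}. The rotation step is the great-circle argument behind the random hyperplane lemma of Goemans and Williamson~\cite{gw}, applied with a threshold that may be nonzero. Coupling Gaussian and orthonormal vectors by the Gram--Schmidt process is also standard; see, \textit{e.g.},~\cite{jiang}. Our contribution is the proof obtained by combining them.

\section{Preliminaries}

\noindent\textbf{Notation.} Throughout, $d\ge2$ and $1\le\alpha\le d$ are integers and $\theta\in(0,\pi)$. Vectors are written in bold, as in $\bx=(x_1,\dots,x_d)$, and $\mathbb{S}^{d-1}$ is the unit sphere of $\mathbb{R}^d$. The uniform distribution on pairs of unit vectors at a given angle is the unique one invariant under the orthogonal group.

\subsection{Almost Isometric Transformation}

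For $\mathbf{v}\in\mathbb{R}^d$, the vector $T_\alpha(\mathbf{v})$ has component $\operatorname{sgn}(v_i)$ at the $\alpha$ indices with the largest $|v_i|$, and $0$ elsewhere. Ties and zero components have probability $0$ for all the vectors we consider. Note that $T_\alpha(\lambda\mathbf{v})=T_\alpha(\mathbf{v})$ for $\lambda>0$, and that $T_\alpha/\sqrt\alpha$ takes values in $\mathbb{S}^{d-1}$. We always display this normalization, which is implicit in~\cite{idface}.

\begin{definition}[$(\epsilon,\delta,\theta)$-isometry~\cite{idface}]
Let $\epsilon,\delta>0$. A map $T:\mathbb{S}^{d-1}\to\mathbb{S}^{d-1}$ is an $(\epsilon,\delta,\theta)$-isometry if a uniform pair $(\bx,\bx')$ of unit vectors at angle $\theta$ satisfies
\[
\Pr\big[\,|\langle T(\bx),T(\bx')\rangle-\cos\theta|<\epsilon\,\big]>1-\delta .
\]
\end{definition}

We will compare $T_\alpha$ with the following threshold rule, applied componentwise:
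\[
q(t)=\mathbf{1}\{t>c\}-\mathbf{1}\{t<-c\},\qquad c=\sqrt2\,\mathrm{erf}^{-1}(1-\alpha/d).
\]
By this choice of $c$, a standard normal variable exceeds $c$ in absolute value with probability $\alpha/d$.

\subsection{Random Great Circle}\label{sec:circle}

All our random variables are built from two independent vectors $\bX,\bY\sim N(0,I_d)$. The Gram--Schmidt process writes them as
\[
\bX=R\,\bx,\qquad \bY=\xi\,\bx+r\,\bu,
\]
where $\bx,\bu$ are orthonormal and $R,r>0$.

\begin{fact}\label{fact}
The pair $(\bx,\bu)$ is a uniform orthonormal pair, $R^2\sim\chi^2_d$, $r^2\sim\chi^2_{d-1}$ and $\xi\sim N(0,1)$. These four objects are independent.
\end{fact}

Indeed, the direction of a standard Gaussian vector is uniform and independent of its length. We apply this to $\bX$, and then, given $\bX$, to the projection of $\bY$ on $\bx^\perp$, which is a standard Gaussian vector of $\bx^\perp$ independent of $\xi$.

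Now define
\[
\gamma(t)=\cos t\;\bx+\sin t\;\bu,\qquad \bx'=\gamma(\theta),\qquad \bW=\cos\theta\;\bX+\sin\theta\;\bY .
\]
Then $(\bx,\bx')$ is a uniform pair at angle $\theta$. Rotating a uniform orthonormal pair within its own plane preserves its law, so $\gamma$ is \emph{shift invariant}: for each fixed $t$, the curve $\gamma(\cdot+t)$ has the same law as $\gamma$. On the Gaussian side, $\bW\sim N(0,I_d)$, and the pairs $(X_i,W_i)$ are i.i.d.\ bivariate normal with correlation $\cos\theta$. In polar coordinates,
\begin{equation}\label{eq:polar}
\bW=(R\cos\theta+\xi\sin\theta)\,\bx+(r\sin\theta)\,\bu=L\,\gamma(\Theta),
\end{equation}
where $L=\|\bW\|_2$ and $\Theta\in(0,\pi)$ is the angle between $\bX$ and $\bW$. Being a function of $(R,\xi,r)$, the pair $(L,\Theta)$ is independent of $\gamma$.

\section{Full Statement of the Almost Isometry and its Proof}

\subsection{Full Statement}

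The following is Proposition~1 of \cite[Appendix~B]{idface}, with its two $o(1)$ terms made uniform in $\alpha$.

\begin{proposition}\label{prop:main}
Fix $\theta\in(0,\pi/2)\cup(\pi/2,\pi)$. There is a sequence $\delta_d\to0$, depending only on $\theta$, such that for all $d\ge2$ and $1\le\alpha\le d$, the map $T_\alpha/\sqrt\alpha$ is an $(\epsilon_{\alpha,\theta}+\delta_d,\,\delta_d,\,\theta)$-isometry. Here
\[
\epsilon_{\alpha,\theta}=\left|\cos\theta-\frac{2P(\theta)\,d}{\alpha}\right|,
\]
\[
P(\theta)=\int_c^\infty\!\!\int_{\frac{c}{\cos\theta}-u}^{\infty}f_{UV}(u,v)\,dv\,du-\int_c^\infty\!\!\int_{-\infty}^{-\frac{c}{\cos\theta}-u}f_{UV}(u,v)\,dv\,du ,
\]
and $f_{UV}$ is the joint density of independent variables $U\sim N(0,1)$ and $V\sim N(0,\tan^2\theta)$.
\end{proposition}

\subsection{Proof of Proposition~\ref{prop:main}}

We will show that the transformed score $S$ is close to a constant $K$, where
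\[
S=\frac1\alpha\,\langle T_\alpha(\bx),T_\alpha(\bx')\rangle,\qquad K=\frac d\alpha\,\E[q(X_1)q(W_1)].
\]
The proof is arranged as follows.
\begin{itemize}
\item \textit{Lemma~\ref{lem:conc}} states this concentration, which implies Proposition~\ref{prop:main} by Markov's inequality.
\item \textit{Lemmas~\ref{lem:count} and~\ref{lem:rotate}} are the counting and rotation steps. They suffice when $\alpha/d$ is bounded below.
\item \textit{Lemma~\ref{lem:sparse}} covers the remaining case $\alpha=o(d)$.
\end{itemize}

\begin{lemma}\label{lem:conc}
For each fixed $\theta\in(0,\pi)$, we have $\eta_d:=\max_{1\le\alpha\le d}\E|S-K|\to0$ as $d\to\infty$.
\end{lemma}

We first derive Proposition~\ref{prop:main} from this lemma. With $\delta_d=\sqrt{\eta_d}+1/d$, Markov's inequality gives $\Pr[|S-K|\ge\delta_d]<\delta_d$. Hence
\begin{equation}\label{eq:sharp}
T_\alpha/\sqrt\alpha\ \text{ is a }\ \big(|\cos\theta-K|+\delta_d,\ \delta_d,\ \theta\big)\text{-isometry},
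\end{equation}
and it remains to check that $|\cos\theta-K|\le\epsilon_{\alpha,\theta}$. Since $(X_1,W_1)$ and $(-X_1,-W_1)$ have the same law,
\[
\frac{\alpha K}{2d}=\Pr[X_1>c,\,W_1>c]-\Pr[X_1>c,\,W_1<-c].
\]
Take $U=X_1$ and $V=Y_1\tan\theta$, so that $W_1=(U+V)\cos\theta$. For acute $\theta$, the two probabilities above are the two integrals in $P(\theta)$, so $|\cos\theta-K|=\epsilon_{\alpha,\theta}$. For obtuse $\theta$, multiplying by $\cos\theta$ reverses the inequalities, and taking complements within $\{X_1>c\}$ gives
\[
P(\theta)=\Pr[X_1>c,\,W_1<c]-\Pr[X_1>c,\,W_1>-c]=-\frac{\alpha K}{2d}.
\]
In this case $K\le0$, because given any positive value of $X_1$, the variable $W_1$ is normal with negative mean. Thus $\epsilon_{\alpha,\theta}=|\cos\theta|+|K|\ge|\cos\theta-K|$, as required.

We now turn to the two steps behind Lemma~\ref{lem:conc}.

\begin{lemma}[Count]\label{lem:count}
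If $\bG\sim N(0,I_d)$, then $\E\|T_\alpha(\bG)-q(\bG)\|_1\le\sqrt\alpha$.
\end{lemma}

\begin{proof}
Let $M=\#\{i:|G_i|>c\}$. Then $q(\bG)$ keeps the signs of the $M$ components of largest magnitude, so $\|T_\alpha(\bG)-q(\bG)\|_1=|M-\alpha|$. The variable $M\sim\mathrm{Bin}(d,\alpha/d)$ has mean $\alpha$ and variance at most $\alpha$.
\end{proof}

Next, we rotate $\bW=L\gamma(\Theta)$ to $\bW'=L\gamma(\theta)$, which is a positive multiple of $\bx'$.

\begin{lemma}[Rotate]\label{lem:rotate}
We have $\bW'\sim N(0,I_d)$ and $\E\|q(\bW')-q(\bW)\|_1\le\frac{2d}{\pi}\,\E|\Theta-\theta|$.
\end{lemma}

\begin{proof}
Condition on $(L,\Theta)$, which does not affect the law of $\gamma$. By shift invariance, $L\gamma(\theta)$ and $L\gamma(\Theta)$ have the same law, which proves the first claim.

Fix $i$ and let $f(t)=q(L\gamma_i(t))$. Since $\gamma_i$ is a sinusoid, $f$ is the difference of the indicators of two (possibly empty) arcs of the circle $\mathbb{R}/2\pi\mathbb{Z}$. Shifting an arc by $h$ changes its indicator on a set of length at most $2|h|$. By shift invariance again, still given $(L,\Theta)$,
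\[
\E|f(\theta)-f(\Theta)|=\E\,\frac1{2\pi}\int_0^{2\pi}|f(\theta+t)-f(\Theta+t)|\,dt\le\frac{4|\Theta-\theta|}{2\pi}.
\]
Now sum over $i$ and average over $(L,\Theta)$.
\end{proof}

When $\alpha=o(d)$, both $S$ and $K$ are small, because few indices are selected in both vectors.

\begin{lemma}\label{lem:sparse}
Fix $\theta\in(0,\pi)$. Along any sequence of pairs $(d,\alpha)$ with $\alpha/d\to0$, we have $K\to0$ and $\E|S|\to0$.
\end{lemma}

\begin{proof}
Let $\kappa=(1-|\cos\theta|)/\sin\theta>0$. By the triangle inequality, for real $a$ and $b$,
\begin{equation}\label{eq:kappa}
|a\cos\theta+b\sin\theta|\ge|a|\quad\Longrightarrow\quad|b|\ge\kappa|a|.
\end{equation}
The pair $(X_1,W_1)$ is exchangeable and $c\to\infty$, so
\[
|K|\le\frac{2d}{\alpha}\Pr\big[|W_1|\ge|X_1|>c\big]\le\frac{2d}{\alpha}\Pr\big[|X_1|>c,\ |Y_1|\ge\kappa c\big]=2\Pr\big[|Y_1|\ge\kappa c\big]\to0 .
\]

We treat $S$ in the same way. Let $I$ be the support of $T_\alpha(\bx)$ and let $\tau=\min_{i\in I}|x_i|$. Only indices selected in both $\bx$ and $\bx'$ contribute to $S$. Since $(\bx,\bx')$ is exchangeable, at the cost of a factor $2$ in expectation we may count only those with $|x_i'|\ge|x_i|$. By Eq.~\eqref{eq:kappa},
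\[
\E|S|\le\frac2\alpha\,\E\,\#\{i\in I:|u_i|\ge\kappa\tau\}\le2\,\E\min\Big\{1,\ \frac1{(d-1)\kappa^2\tau^2}\Big\}.
\]
The last step is Markov's inequality given $\bx$: the vector $\bu$ is uniform on the unit sphere of $\bx^\perp$, so $\E[u_i^2\mid\bx]=(1-x_i^2)/(d-1)$. Finally, fix $t>0$. By the law of large numbers and $\alpha/d\to0$, with probability tending to $1$ we have $R\le2\sqrt d$ and at least $\alpha$ of the $|X_i|$ exceed $2t$. On this event $\sqrt d\,\tau>t$. Thus $d\tau^2\to\infty$ in probability, and $\E|S|\to0$.
\end{proof}

It remains to put the pieces together.

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
By scale invariance, $\alpha S=\langle T_\alpha(\bX),T_\alpha(\bW')\rangle$. Since ternary vectors have components in $[-1,1]$,
\[
\big|\alpha S-\langle q(\bX),q(\bW)\rangle\big|\le\|T_\alpha(\bX)-q(\bX)\|_1+\|T_\alpha(\bW')-q(\bW')\|_1+\|q(\bW')-q(\bW)\|_1 .
\]
The inner product $\langle q(\bX),q(\bW)\rangle$ is a sum of $d$ i.i.d.\ terms, each with second moment at most $\alpha/d$. It therefore has mean $\alpha K$ and variance at most $\alpha$. Together with Lemmas~\ref{lem:count} and~\ref{lem:rotate}, this yields
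\begin{equation}\label{eq:master}
\E|S-K|\le\frac3{\sqrt\alpha}+\frac{2d}{\pi\alpha}\,\E|\Theta-\theta| .
\end{equation}
By the law of large numbers, $\cos\Theta=\langle\bX,\bW\rangle/(\|\bX\|_2\|\bW\|_2)\to\cos\theta$ in probability. As $\arccos$ is continuous and bounded, $\E|\Theta-\theta|\to0$.

Let $\alpha_d$ attain the maximum in $\eta_d$. Every subsequence has a further subsequence along which $\alpha_d/d$ converges. Along it, $\eta_d\to0$ by Eq.~\eqref{eq:master} if the limit is positive, and by Lemma~\ref{lem:sparse} if it is $0$. Hence $\eta_d\to0$.
\end{proof}

This proves Proposition~\ref{prop:main}.

\medskip
\noindent\textbf{Remarks.} Statement~\eqref{eq:sharp} is stronger than Proposition~\ref{prop:main}. It includes $\theta=\pi/2$, where $K=0$. Moreover, both $K$ and $\cos\theta$ change sign under $\theta\mapsto\pi-\theta$, so at an obtuse angle it replaces $\epsilon_{\alpha,\theta}$ with $\epsilon_{\alpha,\pi-\theta}\le\epsilon_{\alpha,\theta}$. By Lemma~\ref{lem:conc}, the distortion $|S-\cos\theta|$ equals $|\cos\theta-K|+o(1)$ in probability, so this main term is asymptotically exact.

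The informal version of the proposition in~\cite{idface} quotes the value $0.111$ for $(d,\alpha)=(512,341)$ and all angles. That figure is its authors' numerical evaluation of the integrals above. Since~\eqref{eq:sharp} needs those integrals only at acute angles, their evaluation applies to it for every $\theta\in(0,\pi)$. We do not certify the decimal digits.

\section{Analysis on the Error Term}\label{sec:rate}

Replacing the law of large numbers for $\Theta$ with a moment computation makes Eq.~\eqref{eq:master} explicit. We state the result for two parameters, since $\mathsf{IDFace}$ may use $T_\alpha$ for enrollment and a different $T_\beta$ for queries. Let $q_\alpha$ and $q_\beta$ be the corresponding threshold rules.

\begin{proposition}\label{prop:rate}
For all $d\ge2$, $\theta\in(0,\pi)$ and $1\le\alpha,\beta\le d$, a uniform pair $(\bx,\bx')$ at angle $\theta$ satisfies
\[
\E\Big|\langle T_\alpha(\bx),T_\beta(\bx')\rangle-d\,\E[q_\alpha(X_1)q_\beta(W_1)]\Big|\le7\sqrt d .
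\]
In particular, $\E|S-K|\le7\sqrt d/\alpha$.
\end{proposition}

\begin{proof}
Let $\Delta=|\Theta-\theta|$, the angle between $\bW$ and $\bx'$. Repeat the derivation of Eq.~\eqref{eq:master}, using $T_\beta$ and $q_\beta$ for $\bW'$ and $\bW$. This bounds the left-hand side by $2\sqrt\alpha+\sqrt\beta+\frac{2d}\pi\E\Delta$.

The distance from $\sqrt d\,\bx'$ to the ray through $\bW$ is $\sqrt d\,\sin(\min\{\Delta,\pi/2\})\ge\sqrt d\,\Delta/\pi$. Hence, by Eq.~\eqref{eq:polar} and Fact~\ref{fact},
\[
\frac d{\pi^2}\,\E\Delta^2\le\E\|\bW-\sqrt d\,\bx'\|_2^2=\cos^2\theta\;\E(R-\sqrt d)^2+\sin^2\theta\,\big(1+\E(r-\sqrt d)^2\big)\le3 .
\]
Here we used $(t-\sqrt d)^2\le(t^2-d)^2/d$ for $t\ge0$, together with $\E(R^2-d)^2=2d$ and $\E(r^2-d)^2=2d-1$. Thus $\E\Delta\le\pi\sqrt{3/d}$, and the total is at most $(3+2\sqrt3)\sqrt d<7\sqrt d$.
\end{proof}

\section{Conclusion and Further Directions}

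We proved the almost isometry theorem of $\mathsf{IDFace}$, for a uniformly random pair at any fixed angle and for all $\alpha$, by comparing the transformed score with a sum of independent terms. For $\alpha$ proportional to $d$, the comparison costs only a binomial deviation and a small rotation.

Two questions remain. First, the constant in Proposition~\ref{prop:rate} is not optimized. At $(d,\alpha)=(512,341)$ the bound on $\E|S-K|$ is about $0.46$, which is too weak for practical use, so a sharp finite-dimensional bound would be valuable. Second, as in~\cite{idface}, our results concern uniformly random pairs. They apply to any fixed pair at angle $\theta$ after a common uniformly random orthogonal transformation, but they do not address the distribution of unrotated face templates.

\end{document}
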